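# Smooth Selections of Tangentially Regular Solution Maps in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The sensitivity of a convex vector program can be measured by differentiating a selection of its optimal points, or by taking the circatangent derivative of the whole solution map. We ask whether the second method really dispenses with the first. We prove that a tangentially regular map between finite-dimensional spaces, with closed graph and convex values, has a $C^1$ selection if, and only if, its circatangent derivative has full domain at some point of each value. In that case, the derivatives of the $C^1$ selections are exactly the linear selections of the circatangent derivative. For pseudo-Lipschitz maps, existence and this description extend to separable Banach parameter spaces, with a weaker notion of smoothness. For pseudo-Lipschitz maps into separable reflexive spaces whose circatangent derivatives have full domain, $C^1$ selections exist when there is one real parameter. With two parameters, a convex program can satisfy all these conditions and have no selection that is differentiable on an open set.

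**Keywords** Convex vector optimization · Sensitivity analysis · Circatangent derivative · Tangential regularity · Differentiable selection

**Mathematics Subject Classification (2020)** 90C31 · 90C29 · 54C65 · 49J53

## 1 Introduction

This paper concerns the way in which the optimal points of a convex vector program move when its right-hand side $b$ is perturbed. A scalar program has one optimal value for each $b$. In a vector program, even after a positive operator $T$ has been fixed, the optimal points at which $T$ is minimal form a convex set $\Upsilon(b)$, whose dimension may change with $b$.

Two methods have been used to deal with this set. The first chooses one optimal point for each $b$ and assumes that the choice is differentiable; this is the approach of Balbás and Jiménez Guerra [1]. The second differentiates the set-valued map itself, as in [2, 3]. Along this line, García and Melguizo Padial [4] gave conditions under which $\Upsilon$ is tangentially regular, and expressed its circatangent derivative through the solutions of a dual program.

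The second method does not assume a differentiable selection. It is natural to ask whether it produces one nonetheless, and whether the circatangent derivative contains anything besides the derivatives of such selections. We answer this question as follows, for tangentially regular maps with closed convex values.

- In finite dimensions, and for closed graphs, a $C^1$ selection exists exactly when the circatangent derivative has full domain at some point of each value. If the map is also lower semicontinuous, its circatangent derivative at relative interior points then consists of derivatives of $C^1$ selections (Theorem 3.2).
- For pseudo-Lipschitz maps with finite-dimensional range, these conclusions hold on every separable Banach space, with jointly continuous Gâteaux derivatives. The value and derivative of the selection can even be prescribed along a closed set, if they come from a smooth map tangent to the graph (Theorem 3.1).
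- For pseudo-Lipschitz maps into a separable reflexive space, with circatangent derivatives of full domain, $C^1$ selections exist when $b$ is a real number (Theorem 3.3). They may fail to exist when $b\in\mathbb R^2$, even under all the hypotheses of [4] (Example 4.1).

Theorem 3.1 is a first-order counterpart of Michael's theorem [5]. The closest earlier results are of three kinds. First, Dentcheva [6, 7] constructed directionally differentiable selections from generalized Steiner points, and Sadowski [8] obtained $C^\infty$ selections for a special class of maps. Steiner points do not serve here, since they need not be differentiable even when the graph is convex. Second, Ilmanen's lemma and its extensions [9, 10] insert a smooth function between a semiconvex and a semiconcave one. They concern real intervals and require a modulus of semiconvexity, which tangential regularity does not supply (Example 3.1). Third, the smooth selection problem in finite dimensions has a general solution by finiteness principles [11] and iterated Glaeser refinements [12]. That solution requires the refinements to be computed, whereas for our class of maps the attainable jets are read directly from one tangent cone.

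Some of the tools are borrowed. Lowering a dimension and then gluing at the natural local scale is in the spirit of [11]. Lemma 3.1 combines the convolution of [13] with an estimate of the type found in [14]. The obstruction behind Example 3.2 is the classical failure of lifting in two variables; see [15, 16].

Section 2 fixes the notation. Section 3 contains the selection theorems, which do not refer to any optimization problem. Section 4 applies them to the primal and dual solution maps, and Section 5 collects the conclusions.

## 2 Notation and Preliminaries

We work in the framework of [4]. The spaces $X,Y,Z,W$ are Banach spaces, and the last three are ordered by closed convex cones $Y_+,Z_+,W_+$. The orders of $Y$ and $W$ are antisymmetric, $Z_+$ and $W_+$ have interior points, and every non-empty subset of $W$ that is bounded below has an infimum. The operator $T\in\mathfrak L(Y,W)$ is onto and maps $Y_+\setminus\{0\}$ into $W_+\setminus\{0\}$, and $Y=Y_T\oplus\operatorname{Ker}T$ topologically. We write $\widehat T=T|_{Y_T}$ and denote by $\pi$ the projection onto $\operatorname{Ker}T$, so that $\widehat T^{-1}T+\pi$ is the identity.

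Let $D\subset X$ be convex, let $f:D\to Y$ and $g:D\to Z$ be convex, and let $V\subset Z$ be a non-empty open convex set with $0\notin V$. For $b\in V$ consider
$$\operatorname{Min} f(x)\quad\text{s.t.}\quad x\in D,\ g(x)\le b. \tag{1}$$
A feasible $x_b$ is *$T$-optimal* if $Tf(x_b)\le Tf(x)$ for all feasible $x$. We denote by $\Upsilon(b)$ the set of the corresponding points $f(x_b)$, and by $\nu(b)$ their common image under $T$.

For $L\ge0$ in $\mathfrak L(Z,W)$, put $\varphi(L)=\operatorname{Inf}\{Tf(x)+Lg(x):x\in D\}$ whenever this exists. The operator $L$ is a *Lagrange $T$-multiplier* at $b$ if $\varphi(L)-L(b)=\nu(b)$. The *dual solution set* $\Psi(b)$ consists of those $G\in\mathfrak L(Z,Y)$ with $TG\ge0$ and $\widehat T^{-1}\varphi(TG)-G(b)\in\Upsilon(b)$. By weak duality, this agrees with [4, Definition 4.1]. Applying $T$ and $\pi$ gives
$$G\in\Psi(b)\iff TG\text{ is a Lagrange $T$-multiplier at }b\ \text{ and }\ -\pi G(b)\in\pi\Upsilon(b). \tag{2}$$

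Now let $E$ be a Banach space, $V\subset Z$ any open set, and $F:V\rightrightarrows E$. The *contingent derivative* $DF(b,y)$ and the *circatangent derivative* $CF(b,y)$ have as graphs the contingent and the Clarke tangent cones to $\operatorname{Graph}F$ at $(b,y)$; see [17]. The latter cone is closed, convex and contained in the former. If they coincide, $F$ is *tangentially regular* at $(b,y)$. A *linear selection* of $CF(b,y)$ is an $M\in\mathfrak L(Z,E)$ with $Mu\in CF(b,y)(u)$ for all $u$.

The map $F$ is *pseudo-Lipschitz* at $(b_0,y_0)\in\operatorname{Graph}F$ if there are $\ell>0$ and open neighbourhoods $O$ of $b_0$ and $\Omega$ of $y_0$ such that
$$d(y,F(b'))\le\ell\|b-b'\|\qquad(b,b'\in O,\ y\in F(b)\cap\Omega).$$
Such points form an open subset of the graph. When no point is mentioned, these properties are required at every point of the graph. Lipschitz continuity of a set-valued map refers to the Hausdorff distance $d_H$.

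A single-valued map $s$ is called *smooth* if it is Gâteaux differentiable and $(b,u)\mapsto s'(b)u$ is continuous. If $\dim Z<\infty$, this means that $s$ is $C^1$. In general, a smooth map is locally Lipschitz, and $(s(b+tu')-s(b))/t\to s'(a)u$ as $(b,u',t)\to(a,u,0)$. A *Castaing representation* of $F$ is a sequence of selections whose values at each $b$ are dense in $F(b)$.

**Lemma 2.1** *Let $F$ have convex values and be pseudo-Lipschitz at $(b_0,y_0)$.*

*(i) We have $v\in CF(b_0,y_0)(u)$ if, and only if,*
$$d(y+tv,F(b+tu'))=o(t) \tag{3}$$
*as $t\downarrow0$, $u'\to u$ and $(b,y)\to(b_0,y_0)$ in $\operatorname{Graph}F$.*

*(ii) $DF(b_0,y_0)(0)$ is the closed cone generated by $F(b_0)-y_0$.*

*(iii) Suppose also that $\dim E<\infty$, $y_0\in\operatorname{ri}F(b_0)$, and $F$ is tangentially regular at $(b_0,y_0)$. Put $L=\operatorname{span}(F(b_0)-y_0)$. Then there is $M\in\mathfrak L(Z,E)$ such that $CF(b_0,y_0)(u)=Mu+L$ for all $u$.*

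*Proof* In the sequential definitions of the two cones, the pseudo-Lipschitz property allows the directions $u_k\to u$ to be replaced by any others with the same limit, at a cost $o(t_k)$. This gives (i) and (ii).

For (iii), omit the base point. By compactness, $DF(u)=CF(u)$ contains a vector of norm at most $\ell\|u\|$. By (ii), $CF(0)=L$. If $v\in CF(u)$ and $v'\in CF(-u)$, then $v+v'\in L$, and hence $-v=v'-(v+v')\in CF(-u)$. Thus the graph of $CF$ is a linear subspace, and it defines a bounded operator from $Z$ to $E/L$. Lift this operator to $E$. $\square$

## 3 Smooth Selections of Tangentially Regular Set-Valued Maps

In this section $V$ is any open subset of $Z$, and $\mathbb R^n$ carries the maximum norm $|\cdot|$. The main construction is an induction on $n$, in which derivatives must be controlled near the boundary of the domain. For a locally Lipschitz map $F$ from an open set $U$ into the non-empty compact subsets of $\mathbb R^n$, put
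$$\lambda_F(b;u,v)=\limsup_{t\downarrow0}\frac{d_H(F(b+tu),F(b)+tv)}t,\qquad \Lambda_F(a;u,v)=\limsup_{U\ni b\to a,\ u'\to u}\lambda_F(b;u',v).$$
Here $b\in U$ and $a\in\overline U$, and the last upper limit allows $b=a$ and $u'=u$. The same notation is used for single-valued maps. If $s$ is smooth, then $\lambda_s(b;u,v)=|s'(b)u-v|$.

**Lemma 3.1** *Let $Z$ be separable and $U\subset Z$ open.*

*(i) Every open cover of $U$ has a subordinate, locally finite, smooth partition of unity.*

*(ii) If $\phi:U\to\mathbb R$ is locally Lipschitz and $\varepsilon:U\to(0,\infty)$ is continuous, there is a smooth $p:U\to\mathbb R$ such that $|p-\phi|<\varepsilon$ and $\Lambda_p(a;u,c)\le\Lambda_\phi(a;u,c)$ for all $a\in\partial U$, $u\in Z$ and $c\in\mathbb R$.*

*Proof* Let $(e_k)$ be dense in the unit sphere, and let $\zeta=\sum_{k\ge1}2^{-k}\tau_ke_k$, where the $\tau_k$ are independent and uniform on $[-1,1]$. For a Lipschitz function $\phi$, put $\phi_r(b)=\mathbb E\,\phi(b+r\zeta)$. Integrating first in $\tau_k$ shows that $\phi_r$ has a continuous derivative along $e_k$. Since $\phi_r$ is Lipschitz and the $e_k$ span a dense subspace, $\phi_r$ is smooth. Moreover, $|\phi_r-\phi|\le r\operatorname{Lip}\phi$, and Fatou's lemma gives
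$$|\phi_r'(b)u-c|\le\sup_{\|b'-b\|\le r}\lambda_\phi(b';u,c).$$

In particular, there are smooth Lipschitz functions with values in $[0,1]$ that equal $1$ on a given ball and vanish outside its double. Cover $U$ by balls $B(x_j,\rho_j)$, $j\ge1$, such that each $B(x_j,4\rho_j)$ lies in a member of the given cover. If $\eta_j$ are the corresponding functions, then $\chi_j=\eta_j\prod_{i<j}(1-\eta_i)$ proves (i).

For (ii), let $\delta(b)=\min\{1,d(b,Z\setminus U)\}$. Choose the balls so that, on $B(x_j,4\rho_j)$, the function $\phi$ is Lipschitz and $\varepsilon,\delta$ are bounded away from $0$. Take $r_j<\rho_j$ so small that, on $B(x_j,3\rho_j)$,
$$r_j<\delta/2,\qquad|\phi_{r_j}-\phi|<\varepsilon,\qquad \operatorname{Lip}(\chi_j)\,|\phi_{r_j}-\phi|\le2^{-j}\delta.$$
Put $p=\sum_j\chi_j\phi_{r_j}$. Then $|p-\phi|<\varepsilon$. Since $\sum_j\chi_j'=0$, we also have
$$|p'(b)u-c|\le\sup_{\|b'-b\|\le\delta(b)/2}\lambda_\phi(b';u,c)+\delta(b)\|u\|.$$
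It remains to note that $\delta(b)\to0$ as $b\to a\in\partial U$. $\square$

By a *smooth box* we mean a map $K(b)=\{y\in\mathbb R^n:\alpha_i^-(b)\le y_i\le\alpha_i^+(b)\text{ for all }i\}$, where $\alpha_i^-\le\alpha_i^+$ and each bound is either smooth or absent.

**Lemma 3.2** *Let $F:V\rightrightarrows\mathbb R^n$ have non-empty values, let $K$ be a smooth box, and put $H(b)=F(b)\cap K(b)$. Suppose that $d(y,H(b))\le\kappa\,d(y,K(b))$ for all $b\in V$ and $y\in F(b)$. Then*
$$d(y,H(b))\le(\kappa+1)\big(d(y,F(b))+d(y,K(b))\big)\qquad(b\in V,\ y\in\mathbb R^n). \tag{4}$$
*Moreover, $H$ is tangentially regular at every point of its graph at which $F$ is pseudo-Lipschitz and tangentially regular.*

*Proof* Inequality (4) follows from the triangle inequality. Let $(b_0,y_0)$ be such a point, and let $v\in DH(b_0,y_0)(u)$. Then $v\in CF(b_0,y_0)(u)$, so (3) holds. Also, $(u,v)$ satisfies the linearization of each bound that is active at $(b_0,y_0)$. The distance to $K(b)$ is the largest violation of a bound, and the bounds are smooth. Hence $d(y+tv,K(b+tu))=o(t)$ as $t\downarrow0$ and $(b,y)\to(b_0,y_0)$ in $\operatorname{Graph}H$. By (4), $v\in CH(b_0,y_0)(u)$. $\square$

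**Proposition 3.1** *For each $n\ge0$ there is $c_n\ge1$ with the following property. Let $Z$ be separable, and let $F:V\rightrightarrows\mathbb R^n$ be locally Lipschitz and tangentially regular, with non-empty compact convex values. Then $F$ has a smooth selection $s$ such that*
$$\Lambda_s(a;u,v)\le c_n\Lambda_F(a;u,v)\qquad(a\in\partial V,\ u\in Z,\ v\in\mathbb R^n).$$

*Proof* The case $n=0$ is trivial. Assume the result for $n-1$.

Let $w_i(b)$ and $m_i(b)$ be the length and the midpoint of the $i$-th coordinate projection of $F(b)$. Then $w=\max_iw_i$ is the diameter of $F(b)$. These functions are locally Lipschitz, and
$$\lambda_{m_i}(b;u,v_i)\le\lambda_F(b;u,v),\qquad \max\{\lambda_{w_i}(b;u,0),\lambda_w(b;u,0)\}\le2\lambda_F(b;u,v). \tag{5}$$
The open set $U=\{w>0\}$ is the union of the open sets $U_i=\{w_i>w/4\}$.

*Step 1: a selection on $U_i$.* By Lemma 3.1 and (5), there is a smooth $p_i$ on $U_i$ with $|p_i-m_i|<w_i/4$ and $\Lambda_{p_i}(a;u,v_i)\le\Lambda_F(a;u,v)$ for $a\in\partial U_i$. For $b\in U_i$ define
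$$H_i(b)=\{y\in F(b):y_i=p_i(b)\}.$$
On each side of the hyperplane $y_i=p_i(b)$, the set $F(b)$ has a point at distance at least $w(b)/16$ from it. Moving $y\in F(b)$ towards the point on the opposite side, we obtain $d(y,H_i(b))\le16|y_i-p_i(b)|$.

By Lemma 3.2, $H_i$ is tangentially regular. By (4), it is locally Lipschitz and
$$\lambda_{H_i}(b;u,v)\le17\big(\lambda_F(b;u,v)+\lambda_{p_i}(b;u,v_i)\big).$$
Delete the $i$-th coordinate from $H_i$. This does not increase $\lambda_{H_i}$. It preserves tangential regularity, because the deleted coordinate is a smooth function of $b$. Apply the induction hypothesis on $U_i$ and restore the coordinate $p_i$. We get a smooth selection $s_i$ of $F$ on $U_i$ with
$$\Lambda_{s_i}(a;u,v)\le34c_{n-1}\Lambda_F(a;u,v)\qquad(a\in\partial U_i). \tag{6}$$

*Step 2: gluing on $U$.* By Lemma 3.1 and (5), there are smooth functions $q_i$ on $U$ with
$$|q_i-(w_i-w/2)|<w/8,\qquad\Lambda_{q_i}(a;u,0)\le3\Lambda_F(a;u,v)\quad(a\in\partial U). \tag{7}$$
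Thus $\max_jq_j>3w/8$, and $q_i<0$ wherever $w_i<3w/8$. Put $q_i^+=\max\{q_i,0\}$ and
$$\theta_i=\frac{(q_i^+)^2}{\sum_j(q_j^+)^2}.$$
These functions form a smooth partition of unity on $U$, subordinate to $(U_i)$. They are homogeneous of degree zero in $(q_j)$. Therefore, with $C$ depending only on $n$,
$$|\theta_i'(b)u|\le\frac{C}{w(b)}\max_j|q_j'(b)u|. \tag{8}$$

The map $s=\sum_i\theta_is_i$ is a smooth selection of $F$ on $U$, and
$$s'(b)u-v=\sum_i\theta_i(b)\big(s_i'(b)u-v\big)+\sum_i\big(\theta_i'(b)u\big)\big(s_i(b)-s(b)\big),$$
where the sums run over those $i$ with $b\in U_i$. Since $|s_i(b)-s(b)|\le w(b)$, the factor $1/w(b)$ in (8) cancels. If points of $U_i$ converge to $a\in\partial U$, then $a\in\partial U_i$. Consequently, (6)–(8) give a constant $c_n\ge1$ such that
$$\limsup_{U\ni b\to a,\ u'\to u}|s'(b)u'-v|\le c_n\Lambda_F(a;u,v)\qquad(a\in\partial U). \tag{9}$$

*Step 3: the points where $F$ is single-valued.* For $a\in V\setminus U$, let $s(a)$ be the only point of $F(a)$. By Lemma 2.1(iii), $CF(a,s(a))$ is an operator $M_a\in\mathfrak L(Z,\mathbb R^n)$. All points of $F(b)$ tend to $s(a)$ as $b\to a$. Applying (3) to both $(u,M_au)$ and $(-u,-M_au)$, we find
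$$d_H\big(F(b+tu'),F(b)+tM_au\big)=o(t)\qquad\text{as }b\to a,\ u'\to u,\ t\downarrow0.$$
Hence $\Lambda_F(a;u,M_au)=0$. Taking $b=a$ shows that $s$ is Gâteaux differentiable at $a$, that $s'(a)=M_a$, and that $|s'(a)u-v|=\lambda_F(a;u,v)$ for all $u$ and $v$.

It follows that (9) holds for every $a\in\overline V\setminus U$, with $b$ ranging over all of $V$. For $a\in V\setminus U$ and $v=M_au$, it says that $(b,u')\mapsto s'(b)u'$ is continuous at $(a,u)$. Thus $s$ is smooth on $V$. For $a\in\partial V$, it is the required estimate. $\square$

We can now prove the main result of this section.

**Theorem 3.1** *Let $Z$ be separable and $\dim E<\infty$. Let $F:V\rightrightarrows E$ be tangentially regular with closed convex values. Suppose that for each $b\in V$ there is $y\in F(b)$ such that $F$ is pseudo-Lipschitz at $(b,y)$. Then $F$ has a smooth selection.*

*More generally, let $A$ be a relatively closed subset of $V$ and let $\sigma:V\to E$ be smooth. Suppose that, for each $a\in A$, we have $\sigma(a)\in F(a)$, the map $F$ is pseudo-Lipschitz at $(a,\sigma(a))$, and $\sigma'(a)$ is a linear selection of $CF(a,\sigma(a))$. Then $F$ has a smooth selection $s$ with $s=\sigma$ and $s'=\sigma'$ on $A$.*

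*Proof* We may take $E=\mathbb R^n$. We first construct $s$ near a point $a_0\in A$. Put
$$\rho(b)=d(\sigma(b),F(b)),\qquad\phi(b)=\rho(b)+d(b,A)^2.$$
Let $O$ and $\Omega$ be as in the definition of the pseudo-Lipschitz property at $(a_0,\sigma(a_0))$. Since $\phi(b)\to0$ as $b\to a_0$, we may shrink $O$ so that $\sigma$ is Lipschitz on $O$ and the closed ball with centre $\sigma(b)$ and radius $4\phi(b)$ lies in $\Omega$ for all $b\in O$. Then $\rho$ is Lipschitz on $O$.

Let $a\in A\cap O$, $u\in Z$ and $v=\sigma'(a)u$. Let $y_b$ be a point of $F(b)$ nearest to $\sigma(b)$, so that $y_b\to\sigma(a)$ as $b\to a$. By (3),
$$\rho(b+tu')-\rho(b)\le|\sigma(b+tu')-\sigma(b)-tv|+d(y_b+tv,F(b+tu'))=o(t)$$
as $b\to a$, $u'\to u$ and $t\downarrow0$. Replacing $(b,u')$ by $(b+tu',-u')$ gives the opposite inequality. Hence $\Lambda_\phi(a;u,0)=0$ and $\phi(a+tu)=o(t)$.

Apply Lemma 3.1 on $O\setminus A$ to the function $3\phi$, with $\varepsilon=\phi$. Extend the resulting function by zero on $A\cap O$. By the preceding paragraph, we obtain a smooth function $r$ on $O$ such that
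$$2\rho\le r\le4\phi\ \text{ on }O,\qquad r=0\text{ and }r'=0\ \text{ on }A\cap O.$$

Consider the smooth box $K(b)=\{y:|y-\sigma(b)|\le r(b)\}$ and the map $H=F\cap K$. Let $y\in F(b)$ and $e=d(y,K(b))>0$. Move $y$ towards $y_b$ by the fraction $e/(e+r(b)/2)$ of the segment. Since $|y_b-\sigma(b)|\le r(b)/2$, the new point lies in $H(b)$, at distance at most $3e$ from $y$. Thus Lemma 3.2 applies with $\kappa=3$.

Since $K(b)\subset\Omega$, the map $H$ is tangentially regular and, by (4), locally Lipschitz. Its values are non-empty, compact and convex. Proposition 3.1 gives a smooth selection $s$ of $H$ on $O$. From $|s-\sigma|\le r$ we get $s=\sigma$ and $s'=\sigma'$ on $A\cap O$.

Now let $b_0\in V\setminus A$. The pseudo-Lipschitz points form an open subset of the graph, so there is one, $(b_0,y_0)$, with $y_0\in\operatorname{ri}F(b_0)$. Take $M$ from Lemma 2.1(iii). The construction above, applied to the set $\{b_0\}$ and the map $b\mapsto y_0+M(b-b_0)$, gives a smooth selection on a neighbourhood of $b_0$. We may take this neighbourhood disjoint from $A$.

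Finally, glue these local selections $s_j$ by a smooth partition of unity $(\chi_j)$. By convexity, $s=\sum_j\chi_js_j$ is a selection. On $A$ we have $s=\sigma$ and, since $\sum_j\chi_j'=0$, also $s'=\sigma'$. The first assertion is the case $A=\emptyset$. $\square$

**Corollary 3.1** *Let $F$ be as in Theorem 3.1.*

*(i) If $F$ is pseudo-Lipschitz at $(b,y)$, then the derivatives at $b$ of the smooth selections through $(b,y)$ are exactly the linear selections of $CF(b,y)$.*

*(ii) If, in addition, $y\in\operatorname{ri}F(b)$, then for every $u\ne0$,*
$$CF(b,y)(u)=\{s'(b)u:\ s\text{ is a smooth selection of }F,\ s(b)=y\}\neq\emptyset. \tag{10}$$

*(iii) If $F$ is pseudo-Lipschitz at every $(b,y)$ with $y\in\operatorname{ri}F(b)$, then $F$ has a Castaing representation by smooth selections.*

*Proof* The derivative of a selection is a linear selection of $DF(b,y)=CF(b,y)$. The converse is Theorem 3.1 with $A=\{b\}$. This proves (i).

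For (ii), write $CF(b,y)=M+L$ as in Lemma 2.1, and choose $z^*\in Z^*$ with $z^*(u)=1$. For each $l\in L$, the operator $M+z^*(\cdot)\,l$ is a linear selection of $CF(b,y)$ that sends $u$ to $Mu+l$. Now apply (i).

For (iii), let $B$ range over a countable base of open sets of $E$. By (ii), the open sets $s^{-1}(B)$, where $s$ is a smooth selection, cover $\{b:F(b)\cap B\ne\emptyset\}$. Since $Z$ is separable, countably many of them suffice for each $B$. $\square$

In finite dimensions, no Lipschitz assumption is needed.

**Theorem 3.2** *Let $Z$ and $E$ be finite-dimensional. Let $F:V\rightrightarrows E$ be tangentially regular, with non-empty convex values and with graph closed in $V\times E$. Then $F$ has a $C^1$ selection if, and only if,*
$$\text{for each }b\in V\text{ there is }y\in F(b)\text{ with }\operatorname{Dom}CF(b,y)=Z. \tag{11}$$
*Suppose that (11) holds. Then, at every point $(b,y)$ of the graph, the derivatives of the $C^1$ selections through $(b,y)$ are exactly the linear selections of $CF(b,y)$. If $F$ is also lower semicontinuous, then (10) holds whenever $y\in\operatorname{ri}F(b)$ and $u\neq0$, and $F$ has a Castaing representation by $C^1$ selections.*

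*Proof* Condition (11) is necessary because $DF=CF$. The Mordukhovich criterion [18, Theorem 9.40] states that a map with locally closed graph is pseudo-Lipschitz at $(b,y)$ if its graph has there no limiting normal $(z^*,0)$ with $z^*\ne0$. Limiting normals belong to the polar of the Clarke tangent cone. Hence $F$ is pseudo-Lipschitz wherever $\operatorname{Dom}CF(b,y)=Z$, and in particular wherever $CF(b,y)$ has a linear selection. The first two assertions now follow from Theorem 3.1 and Corollary 3.1(i).

Let $F$ be lower semicontinuous, $y_1\in\operatorname{ri}F(b)$ and $L=\operatorname{span}(F(b)-y_1)$. By Corollary 3.1, it suffices to prove that $\operatorname{Dom}DF(b,y_1)=Z$.

We first show that $DF(b,y_1)(0)\subset L$. Let $(b,y_0)$ be a pseudo-Lipschitz point. Suppose that $y_1+t_kv_k\in F(b+t_ku_k)$, with $t_k\downarrow0$, $u_k\to0$ and $v_k\to v$. There are $z_k\in F(b+t_ku_k)$ with $z_k=y_0+o(t_k)$. Taking convex combinations, we get
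$$\theta v\in DF\big(b,(1-\theta)y_0+\theta y_1\big)(0)\qquad(0<\theta<1).$$
For small $\theta$ this base point is pseudo-Lipschitz, so Lemma 2.1(ii) gives $v\in L$.

Now fix $u\in Z$, a sequence $t_k\downarrow0$, and a Euclidean norm on $E$. Let $x_k$ be the projection of $y_1$ onto $F(b+t_ku)$, and put $d_k=\|x_k-y_1\|$. By lower semicontinuity, $d_k\to0$. Suppose that $d_k/t_k\to\infty$. Along a subsequence, $(x_k-y_1)/d_k$ tends to a unit vector $v\in DF(b,y_1)(0)\subset L$. Then $y_1-\varepsilon v\in F(b)$ for some $\varepsilon>0$, and this point is a limit of points $x_k'\in F(b+t_ku)$. Dividing the projection inequality $\langle x_k-y_1,x_k'-x_k\rangle\ge0$ by $d_k$ and passing to the limit yields $-\varepsilon\ge0$, which is false. Hence $(x_k-y_1)/t_k$ has a bounded subsequence, and $DF(b,y_1)(u)\ne\emptyset$. $\square$

The next example shows that (10) may fail at relative boundary points. It also shows that tangential regularity provides no modulus of semiconvexity.

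**Example 3.1** Let $\theta:(0,1)\to[0,1]$ be continuous, with $\theta(2^{-k})=0$ for all $k\ge1$ and $t^{-1}\int_0^t\theta\to1$ as $t\downarrow0$. For $|b|<1$, put $\phi(b)=\int_0^{|b|}\theta$ and $F(b)=[\phi(b),1]$. Then $F$ is Lipschitz and tangentially regular, but $\phi$ is not semiconvex near $0$ for any modulus. No differentiable selection passes through $(0,0)$, and the Steiner point of $F(b)$ is not differentiable at $0$.

*Proof* The function $\phi$ is $C^1$ away from $0$, and $\phi(b)/|b|\to1$ as $b\to0$. The contingent cone at $(0,0)$ is therefore $\{(u,v):v\ge|u|\}$. It lies in the Clarke cone because $\phi$ is $1$-Lipschitz, and it contains no line. Semiconvexity would force $\phi'(b)\to1$ as $b\downarrow0$. Finally, the Steiner point is the midpoint $(1+\phi(b))/2$. $\square$

**Remark 3.1** The map $F(b)=[\|b\|^2,\infty)$ is pseudo-Lipschitz and has convex graph, and $0$ is a linear selection of $CF(0,0)$. A selection through $(0,0)$, composed with a cut-off, is a bump function on $Z$. The space $\ell_1$ has no Fréchet differentiable bump function, and $\ell_\infty$ has no continuous Gâteaux differentiable one [19]. Thus, in Corollary 3.1(i), smoothness cannot be strengthened to Fréchet differentiability, and separability cannot be omitted.

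We turn to infinite-dimensional values, for which the induction above is not available.

**Theorem 3.3** *Let $V\subset\mathbb R$ be open and let $E$ be separable and reflexive. Let $F:V\rightrightarrows E$ be pseudo-Lipschitz and tangentially regular, with non-empty closed convex values. Suppose that $\operatorname{Dom}CF(b,y)=\mathbb R$ at every point of the graph. Then $F$ has a Castaing representation by $C^1$ selections.*

*Proof* Fix $(b_0,y_0)\in\operatorname{Graph}F$. It suffices to find a $C^1$ selection near $b_0$ whose value at $b_0$ is arbitrarily close to $y_0$. A partition of unity and the covering argument of Corollary 3.1(iii) then finish the proof. Recall that Lipschitz curves in $E$ are the integrals of their almost everywhere derivatives.

*Step 1: Lipschitz selections.* Suppose that $d(y+tv,F(b+t))\le\eta|t|$ for all small $|t|$ and all $(b,y)$ in a neighbourhood of some point of the graph. Then there is $\tau>0$ such that, through each graph point $(b,y)$ of a smaller neighbourhood, there passes a Lipschitz selection $\gamma$ on $[b-\tau,b+\tau]$ with $\|\gamma'-v\|\le\eta$ a.e.

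Indeed, starting from $(b,y)$ in both directions, construct polygonal curves of mesh $\tau/k$ with vertices on the graph and slopes within $\eta$ of $v$. For small $\tau$ they remain in the first neighbourhood. Their values are within $2\eta\tau/k$ of the corresponding values of $F$. A pointwise weak cluster point has the required properties, because the norm and the distance to a convex set are weakly lower semicontinuous.

*Step 2: an initial selection.* Call $y\in F(b)$ *inner* if every continuous functional that attains its maximum over $F(b)$ at $y$ is constant on $F(b)$. Equivalently, the closed cone generated by $F(b)-y$ is a subspace; these are the quasi-relative interior points of [20]. A proper convex combination of an inner point with any point of $F(b)$ is inner.

Apply Step 1 at $(b_0,y_0)$ with $v=0$ and $\eta=\ell$. Choose a small open ball $B$ around $y_0$ and a small compact interval $I$ centred at $b_0$, such that $B$ meets $F(b)$ for all $b\in I$. Take $\ell$-Lipschitz selections $\gamma_k$ on $I$ through the points of a dense sequence in $\operatorname{Graph}F\cap(I\times B)$. The closure of $\{\gamma_k(b)\}$ then contains $F(b)\cap B$ for every $b\in I$.

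Put $\sigma_0=\sum_{k\ge1}2^{-k}\gamma_k$. A functional maximized over $F(b)$ at $\sigma_0(b)$ is maximized at each $\gamma_k(b)$. It is thus constant on $F(b)\cap B$, and hence on $F(b)$. So $\sigma_0$ is an $\ell$-Lipschitz selection with inner values. By the choice of $B$ and $I$, the point $\sigma_0(b_0)$ is as close to $y_0$ as we wish.

*Step 3: improving a selection.* Let $\sigma$ be a Lipschitz selection on $I$ with inner values, and let $w:I\to E$ be continuous with $\|\sigma'-w\|\le\varepsilon$ a.e. We construct a pair $(\tilde\sigma,\tilde w)$ with the same properties for $\varepsilon/2$, such that $\|\tilde\sigma'-\sigma'\|\le20\varepsilon$ a.e. and $\tilde\sigma-\sigma$ is uniformly as small as we wish.

Fix $a\in I$. By Lemma 2.1(ii), $L=CF(a,\sigma(a))(0)$ is a closed subspace containing $F(a)-\sigma(a)$. Take $v^\pm\in CF(a,\sigma(a))(\pm1)$. Then $v^++v^-\in L$, so both $(1,v)$ and $(-1,-v)$ are Clarke tangent for every $v\in v^++L$. By (3),
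$$d\big(\sigma(a+t)-tv^+,F(a)\big)=o(|t|).$$
Hence the distance from $(\sigma(a+t)-\sigma(a))/t$ to $v^++L$ tends to $0$. These quotients are within $\varepsilon+o(1)$ of $w(a)$, so there is $v\in v^++L$ with $\|v-w(a)\|<2\varepsilon$. By (3) again, Step 1 applies at $(a,\sigma(a))$ with this $v$ and $\eta=\varepsilon/4$.

Now use the compactness of $I$. For every uniform grid $(a_j)$ of $I$ with sufficiently small mesh $h$, there are vectors $v_j$ and Lipschitz selections $\gamma_j$ on $I\cap[a_j-h,a_j+h]$ such that, on this interval,
$$\gamma_j(a_j)=\sigma(a_j),\qquad\|\gamma_j'-v_j\|\le\varepsilon/4,\qquad\|v_j-w\|\le2\varepsilon.$$
In particular, $\|\gamma_j'-\sigma'\|\le4\varepsilon$ and $\|\gamma_j-\sigma\|\le4\varepsilon h$. Take a $C^1$ partition of unity $(\chi_j)$ supported in these intervals, with $|\chi_j'|\le2/h$. Put
$$\gamma=\sum_j\chi_j\gamma_j,\qquad\omega=\sum_j\chi_jv_j+\sum_j\chi_j'\gamma_j.$$
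Then $\omega$ is continuous, $\|\gamma'-\omega\|\le\varepsilon/4$ and $\|\gamma-\sigma\|\le4\varepsilon h$. Since $\sum_j\chi_j'=0$, we also have $\|\gamma'-\sigma'\|\le4\varepsilon+16\varepsilon$. The pair $\tilde\sigma=\frac34\gamma+\frac14\sigma$, $\tilde w=\frac34\omega+\frac14w$ has the required properties.

*Step 4: the limit.* Iterate Step 3, starting from $(\sigma_0,0)$ and $\varepsilon=\ell$. We obtain selections $\sigma_k$ converging uniformly to a selection $s$ arbitrarily close to $\sigma_0$. The derivatives $\sigma_k'$ form a Cauchy sequence in $L^\infty$, and their distance to the continuous maps $w_k$ tends to zero. Hence $s$ is $C^1$. $\square$

Theorem 3.3 does not extend to two parameters.

**Example 3.2** There are a separable reflexive space $E$, a quotient map $Q:E\to E/R$ and a Lipschitz $C^1$ map $\gamma:\mathbb R^2\to E/R$ with the following properties. The map $F(b)=Q^{-1}(\gamma(b))$ is Lipschitz and tangentially regular, and its circatangent derivatives have full domain. However, no selection of $F$ is Lipschitz, or Fréchet differentiable, on a non-empty open set.

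*Proof* Let $E_N$ be the $\ell_1$ space on the edges of the grid $\{0,\dots,N\}^2$. Let $\partial$ be the linear map that sends the edge from $x$ to $x+e_i$ to $\delta_{x+e_i}-\delta_x$. For each vertex $x$, the solutions of $\partial y=\delta_x-\delta_0$ form a class $\xi_x\in E_N/\operatorname{Ker}\partial$. We have $\|\xi_x\|\le2N$, and $\|\xi_x-\xi_{x'}\|\le1$ for adjacent vertices. Let $\ell_N$ be the least possible value of $\max\|y_x-y_{x'}\|$, over adjacent vertices, among all choices $y_x\in\xi_x$.

We claim that $(\ell_N)$ is unbounded. Suppose instead that $\ell_N\le\ell$ for all $N$, and take optimal choices $y_x$. View $E_N$ inside $\ell_1(\mathbb Z^2;\mathbb R^2)$, and let $\tau^x$ denote translation by $x$. For $i=1,2$ put
$$\mu_i^N=N^{-2}\sum_{x\in\{0,\dots,N-1\}^2}\tau^{-x}(y_{x+e_i}-y_x).$$
Then $\|\mu_i^N\|\le\ell$ and $\partial\mu_i^N=\delta_{e_i}-\delta_0$. The increments of $y$ around each unit square add up to zero, so
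$$\|(\tau^{e_2}-I)\mu_1^N-(\tau^{e_1}-I)\mu_2^N\|\le4\ell/N.$$
Let $\mu_1,\mu_2\in\ell_1(\mathbb Z^2;\mathbb R^2)$ be coordinatewise limits along a subsequence. Their Fourier transforms $\hat\mu_i=(\hat\mu_i^1,\hat\mu_i^2)$ are continuous on the torus and satisfy
$$(z_2-1)\hat\mu_1=(z_1-1)\hat\mu_2,\qquad(z_1-1)\hat\mu_1^1+(z_2-1)\hat\mu_1^2=z_1-1.$$
Thus $\hat\mu_1^1(1,z)=0$ and $\hat\mu_1^1(z,1)=1$ for $z\ne1$. This contradicts continuity at $(1,1)$ and proves the claim.

Extend $\xi$ to $\mathbb Z^2$ by the nearest-point retraction onto the grid. Interpolate it with the integer translates of a fixed non-negative $C^1$ function, supported in $[-1,1]^2$, whose translates add up to $1$. This gives $C^1$ maps $\Gamma_N$ on $\mathbb R^2$ with $\Gamma_N(x)=\xi_x$ on the grid, $\|\Gamma_N\|\le2N$, and $\|\Gamma_N'\|$ bounded independently of $N$.

Enumerate the squares $S_j=x_j+[0,r_j]^2$ with rational data and $0<r_j\le1$, and choose $N_j$ with $\ell_{N_j}\ge4^j$. Let $E$ be the $\ell_2$-sum of the spaces $E_{N_j}$, and let $R$ be the $\ell_2$-sum of the corresponding kernels. Define $\gamma=(\gamma_j)_j$ by
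$$\gamma_j(b)=2^{-j}\frac{r_j}{N_j}\,\Gamma_{N_j}\!\Big(\frac{N_j}{r_j}(b-x_j)\Big).$$
Both $\gamma_j$ and $\gamma_j'$ are uniformly $O(2^{-j})$, so $\gamma$ is Lipschitz and $C^1$. Since $d(y,F(b))=\|Qy-\gamma(b)\|$, the map $F$ is Lipschitz and
$$DF(b,y)(u)\subset Q^{-1}(\gamma'(b)u)\subset CF(b,y)(u).$$

If a selection is $\ell$-Lipschitz on $S_j$, rescaling its $j$-th component gives $\ell_{N_j}\le2^j\ell$, and hence $\ell\ge2^j$. Every non-empty open set contains infinitely many $S_j$, so no selection is Lipschitz on it. Finally, a map that is Fréchet differentiable throughout an open set is Lipschitz on some ball, by Baire's theorem. $\square$

## 4 Sensitivity Analysis

We return to Problem (1) and make the following assumption.

**(H)** For each $b\in V$ there are a $T$-optimal solution and a Lagrange $T$-multiplier. The map $\nu$ is twice continuously Fréchet differentiable, and $\Upsilon$ is lower semicontinuous and tangentially regular.

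Suppose that $\Psi$ has non-empty values, is lower semicontinuous and tangentially regular, and that $T\Psi$ is continuously Fréchet differentiable on $V$. Then Theorem 4.2 of [4] and its proof show that (H) holds. That theorem also gives, for $G_0\in\Psi(b_0)$ and $y_0=\widehat T^{-1}\nu(b_0)-\pi G_0(b_0)$,
$$C\Upsilon(b_0,y_0)(u)=-G_0(u)-\pi\,C\Psi(b_0,G_0)(u)(b_0). \tag{12}$$

**Theorem 4.1** *Assume (H).*

*(a) Let $Z$ and $\operatorname{Ker}T$ be finite-dimensional, and let $\operatorname{Graph}\Upsilon$ be closed in $V\times Y$. Then $\Upsilon$ has a $C^1$ selection if, and only if, for each $b\in V$ there is $y\in\Upsilon(b)$ with $\operatorname{Dom}C\Upsilon(b,y)=Z$.*

*(b) Suppose that the assumptions and equivalent conditions of (a) hold. Alternatively, suppose that $Z$ is separable, $\dim\operatorname{Ker}T<\infty$, and $\Upsilon$ is pseudo-Lipschitz with closed values. Then $\Upsilon$ has a Castaing representation by smooth selections. At each point $(b,y)$ of the graph, the derivatives of the smooth selections through it are exactly the linear selections of $C\Upsilon(b,y)$. If $y\in\operatorname{ri}\Upsilon(b)$ and $u\neq0$, then (10) holds for $\Upsilon$.*

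*(c) Let $\dim Z=1$, and let $\operatorname{Ker}T$ be separable and reflexive. Suppose that $\Upsilon$ is pseudo-Lipschitz with closed values, and that its circatangent derivatives have full domain. Then $\Upsilon$ has a Castaing representation by $C^1$ selections.*

*Proof* We first check that $\Upsilon(b)$ is convex. Let $x_0,x_1$ be $T$-optimal and let $x_t=(1-t)x_0+tx_1$, where $0\le t\le1$. The point $x_t$ is feasible, and
$$p=(1-t)f(x_0)+tf(x_1)-f(x_t)\in Y_+.$$
Optimality gives $Tp\le0$. Hence $Tp=0$, and so $p=0$. Thus $(1-t)f(x_0)+tf(x_1)\in\Upsilon(b)$.

Now $F=\pi\Upsilon=\Upsilon-\widehat T^{-1}\nu$ takes its values in $E=\operatorname{Ker}T$. Subtracting the $C^1$ map $\widehat T^{-1}\nu$ preserves all the hypotheses. It shifts both set-valued derivatives, and the derivatives of selections, by $\widehat T^{-1}\nu'(b)$. Apply Theorem 3.2, Corollary 3.1 and Theorem 3.3 to $F$. $\square$

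The next result shows that these selections come from smooth selections of dual solutions, which are the kind of object on which the method of [1] rests. For a smooth map $b\mapsto G_b$, we write $G_b'(u)\in\mathfrak L(Z,Y)$ for its derivative in the direction $u$.

**Corollary 4.1** *Under the assumptions of Theorem 4.1(b), let $G_0\in\Psi(b_0)$, and suppose that $y_0=\widehat T^{-1}\nu(b_0)-\pi G_0(b_0)$ belongs to $\operatorname{ri}\Upsilon(b_0)$. Then, for every $u\ne0$,*
$$C\Upsilon(b_0,y_0)(u)=\big\{-G_0(u)-\pi G_{b_0}'(u)(b_0)\big\}, \tag{13}$$
*where $b\mapsto G_b$ ranges over the smooth selections of $\Psi$ with $G_{b_0}=G_0$.*

*Proof* A multiplier $L$ at $b$ satisfies $\nu(b')\ge\nu(b)-L(b'-b)$ for all $b'\in V$. Since $W_+$ is closed and pointed, $L=-\nu'(b)$. Thus (2) becomes
$$\Psi(b)=\{G:\ TG=-\nu'(b),\ -\pi G(b)\in\pi\Upsilon(b)\}. \tag{14}$$
A smooth selection $G_b$ of $\Psi$ therefore defines the smooth selection
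$$s(b)=\widehat T^{-1}\nu(b)-\pi G_b(b)$$
of $\Upsilon$. Differentiating, we get $s'(b)u=-G_b(u)-\pi G_b'(u)(b)$.

Conversely, let $s$ be a smooth selection of $\Upsilon$ through $(b_0,y_0)$. Choose $z^*\in Z^*$ positive on $V$ and, following the correction used in [4, proof of Theorem 4.1], put
$$G_b(z)=-\widehat T^{-1}\nu'(b)z+\pi G_0(z)-\frac{z^*(z)}{z^*(b)}\,\pi\big(s(b)+G_0(b)\big).$$
By (14), this is a smooth selection of $\Psi$. It satisfies $G_{b_0}=G_0$ and $\pi G_b(b)=-\pi s(b)$, so it gives back $s$. Now (13) follows from (10). $\square$

In this situation, then, the set-valued formula (12) is the union of its single-valued instances. The last example shows that it need not be so when $\operatorname{Ker}T$ is infinite-dimensional.

**Example 4.1** For every $m\ge2$ there is a problem (1), with $Z=\mathbb R^m$, $W=\mathbb R$ and $Y$ separable and reflexive, that has the following properties. The map $\Psi$ has non-empty values and is lower semicontinuous and tangentially regular, and $T\Psi$ is $C^\infty$. The map $\Upsilon$ is Lipschitz and tangentially regular, with closed values and with circatangent derivatives of full domain. Nevertheless, no selection of $\Upsilon$ or of $\Psi$ is Fréchet differentiable on a non-empty open set.

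*Proof* Take $E,Q,\gamma,F$ from Example 3.2, and regard $\gamma$ and $F$ as depending on the first two coordinates of $b\in\mathbb R^m$. Put
$$Y=\mathbb R\times E,\quad Y_+=\{(t,e):t\ge\|e\|\},\quad T(t,e)=t,\quad Y_T=\mathbb R\times\{0\}.$$
Let $Z_+=\mathbb R^m_+$, $V=(1,2)^m$, $X=Z\times Y$ and $\nu_0(b)=\sum_i\exp(-b_i)$. Define
$$D=\operatorname{conv}\{(b,\nu_0(b),e):b\in\mathbb R^m,\ e\in F(b)\},\qquad f(z,y)=y,\qquad g(z,y)=z.$$

If $(z,t,e)\in D$ and $z\le b$, then $t\ge\nu_0(z)\ge\nu_0(b)$. The function $\nu_0$ is strictly convex and strictly decreasing in each variable. Hence $t=\nu_0(b)$ only if $z=b$ and $e\in F(b)$. It follows that $\nu=\nu_0$ and $\Upsilon(b)=\{\nu(b)\}\times F(b)$. Moreover, $-\nu'(b)$ is the only multiplier at $b$.

By (2), $\operatorname{Graph}\Psi$ is the zero set of the $C^1$ map
$$\Phi(b,G)=\big(TG+\nu'(b),\ Q\pi G(b)+\gamma(b)\big).$$
Given $b\in V$ and any $G$, we can make the first component vanish by changing $TG$. We can make the second vanish by adding to $G$ an operator $z\mapsto(z_1/b_1)e$ with $e\in E$. This gives $d(G,\Psi(b))\le C\|\Phi(b,G)\|$ for a constant $C$. Therefore $\Psi$ is lower semicontinuous, and
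$$\operatorname{Graph}D\Psi(b,G)\subset\operatorname{Ker}\Phi'(b,G)\subset\operatorname{Graph}C\Psi(b,G).$$
Also, $T\Psi=-\nu'$ is $C^\infty$.

A differentiable selection of $\Upsilon$ would give one of $F$, and so would a differentiable selection $G_b$ of $\Psi$, through $b\mapsto-\pi G_b(b)$. Restricting it to a plane parallel to the first two axes would contradict Example 3.2. $\square$

**Remark 4.1** The domain condition in Theorem 4.1(a) does not follow from the hypotheses of [4]. Use the same construction with $m=1$, $E=\mathbb R$ and $F(b)=\{(b-3/2)^{1/3}\}$. The graph of $\Psi$ is then a $C^1$ curve, so those hypotheses hold. However, the only selection of $\Upsilon$ is not differentiable at $b=3/2$.

## 5 Conclusions

We have compared the two methods for measuring the sensitivity of $T$-optimal points, in the setting where the solution map is tangentially regular. In finite dimensions, for closed graphs, one condition on the domain of the circatangent derivative decides whether a $C^1$ selection exists. When that condition holds, the circatangent derivative at relative interior points is made up of the derivatives of such selections. For pseudo-Lipschitz solution maps with closed values, the same is true of smooth selections when $Z$ is separable and $\operatorname{Ker}T$ is finite-dimensional.

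For a separable reflexive kernel of infinite dimension, the number of constraints matters. Under the assumptions of Theorem 4.1(c), one constraint always allows $C^1$ selections. With two constraints, formula (12) can hold at every point although no selection is differentiable on any open set. Example 4.1 concerns one particular kernel, and we have not determined which others behave in this way. Nor have we decided whether reflexivity is needed in Theorem 3.3.

## References

1. Balbás A., Jiménez Guerra P.: Sensitivity analysis for convex multiobjective programming in abstract spaces. *J. Math. Anal. Appl.* **202** (1996)
2. Tanino T.: Sensitivity analysis in multiobjective optimization. *J. Optim. Theory Appl.* **56** 479-499 (1988)
3. Jiménez Guerra P., Melguizo M.A., Muñoz M.J.: Sensitivity analysis in convex programming. *Comput. Math. Appl.* **58** 1239-1246 (2009)
4. García F., Melguizo Padial M.A.: Sensitivity analysis in convex optimization through the circatangent derivative. *J. Optim. Theory Appl.* **165** 420-438 (2015)
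5. Michael E.: Continuous selections I. *Ann. of Math.* **63** 361-382 (1956)
6. Dentcheva D.: Differentiable selections and Castaing representations of multifunctions. *J. Math. Anal. Appl.* **223** 371-396 (1998)
7. Dentcheva D.: Regular Castaing representations of multifunctions with applications to stochastic programming. *SIAM J. Optim.* **10** 732-749 (2000)
8. Sadowski J.: Smooth selections of convex-valued multifunctions. *J. Convex Anal.* **20** 25-42 (2013)
9. Fathi A., Zavidovique M.: Ilmanen's lemma on insertion of $C^{1,1}$ functions. *Rend. Semin. Mat. Univ. Padova* **124** 203-219 (2010)
10. Kryštof V.: Generalized versions of Ilmanen lemma: insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions. *Comment. Math. Univ. Carolin.* **59** 223-231 (2018)
11. Fefferman C., Israel A., Luli G.K.: Finiteness principles for smooth selection. *Geom. Funct. Anal.* **26** 422-477 (2016)
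12. Jiang F., Luli G.K., O'Neill K.: Smooth selection for infinite sets. *Adv. Math.* **407** (2022); arXiv:2109.04905
13. Fabian M., Whitfield J.H.M., Zizler V.: Norms with locally Lipschitzian derivatives. *Israel J. Math.* **44** 262-276 (1983)
14. Czarnecki M.-O., Rifford L.: Approximation and regularization of Lipschitz functions: convergence of the gradients. *Trans. Amer. Math. Soc.* **358** 4467-4520 (2006)
15. Kislyakov S.V.: Sobolev imbedding operators and the nonisomorphism of certain Banach spaces. *Funct. Anal. Appl.* **9** 290-294 (1975)
16. Naor A., Schechtman G.: Planar earthmover is not in $L_1$. *SIAM J. Comput.* **37** 804-826 (2007)
17. Aubin J.-P., Frankowska H.: *Set-Valued Analysis.* Birkhäuser, Boston (1990)
18. Rockafellar R.T., Wets R.J.-B.: *Variational Analysis.* Springer, Berlin (1998)
19. Deville R., Godefroy G., Zizler V.: *Smoothness and Renormings in Banach Spaces.* Longman, Harlow (1993)
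20. Borwein J.M., Lewis A.S.: Partially finite convex programming, Part I: Quasi relative interiors and duality theory. *Math. Program.* **57** 15-48 (1992)
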